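\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\mc}{\mathcal}
\newcommand{\zu}{\overline z}
\newcommand{\zl}{\underline z}

\title{The residual dependence index under ties:\\ optimal rates of estimation with discontinuous marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The estimation theory for the residual dependence index $\eta$ assumes continuous marginals, which excludes counts and rounded measurements. We remove this assumption for independent observations whose copula lies in a given Hall--Welsh-type class with second order parameter $\tau>0$. One rank-based estimator satisfies, for every pair of marginals, an error bound determined by an interpolation problem on the marginal tail probabilities. It attains the minimax rate for known marginals in three settings. Write $e_n=n^{-\tau/(1+2\tau)}$ for the rate under continuity. If the marginal cumulative hazards have jumps of size at most $h$, with $h$ bounded, the worst-case rate is $(e_n+h^2)/\log(2+h^2/e_n)$. For geometric marginals the rate depends on the ratio of the two decay rates: it is $e_n$ for rational ratios, $(\log n)^{-3}$ for badly approximable ratios, and $(\log n)^{-3+o(1)}$ for almost all ratios. For Weibull variables with shapes $s_1,s_2$, recorded on randomly graduated scales, it is almost surely $(\log n)^{-2/s_1-2/s_2+o(1)}$. We also prove that Poisson, negative binomial and rounded gamma marginals admit no polynomial rate, for almost every value of one of the means.
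\end{abstract}

{\small\noindent\textbf{KEY WORDS AND PHRASES:} Asymptotic independence, continued fractions, count data, minimax rates, ranks, rounding, tail dependence coefficient}

\section{Introduction}

Two variables can be asymptotically independent and still be large together far more often than independent variables would be. The residual dependence index $\eta$ of Ledford and Tawn \cite{LT96,LT97} measures this effect, and it governs the extrapolation of joint exceedance probabilities beyond the data. It is a property of the copula. When the marginal distributions are continuous, they can be removed by ranking and have no bearing on how well $\eta$ can be estimated.

Recorded data, however, are seldom continuous. Rainfall is read from a graduated gauge, and claims and hospital admissions are counted. This paper asks how well $\eta$ can then be estimated. The answer depends on the marginals, and it can change from a power of $n$ to a power of $\log n$ under an arbitrarily small change in one of them.

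Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of
\begin{equation}\label{model}
(X,Y)=\bigl(F_1^{\leftarrow}(1-U),\,F_2^{\leftarrow}(1-V)\bigr),
\end{equation}
where $F_1,F_2$ are arbitrary distribution functions and the distribution function $Q$ of $(U,V)$ is a copula. Every bivariate law has this form. If $(X,Y)$ is a rounded version of a continuous pair, $Q$ is the survival copula of that pair. The Ledford--Tawn model says that near the origin $Q$ is close to a homogeneous function $c$ of degree $\kappa=1/\eta\ge1$.

\subsection{Background}

For continuous marginals, asymptotically normal estimators of $\eta$ were given by Peng \cite{Peng} and by Draisma, Drees, Ferreira and de Haan \cite{DDFH}. Bias corrections were developed by Goegebeur and Guillou \cite{GG}. Lalancette, Engelke and Volgushev \cite{LEV} removed the smoothness assumptions on $c$ from the rank-based theory. Our starting point is the work of Israelsson, Black, Neves and Walshaw \cite{IBNW}. They seek estimators that are indifferent to the marginal standardisation, work with a Hall--Welsh-type model, and apply their methods to rain gauge records. All of these papers assume that $F_1$ and $F_2$ are continuous. The benchmark rate, with second order parameter $\tau$, is that of Hall and Welsh \cite{HW}:
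\[
e_n:=n^{-\tau/(1+2\tau)}.
\]

Discreteness is known to disturb the limit theory of maxima \cite{And,FGN} and the estimation of a univariate tail index \cite{MMT}. It also leaves the copula unidentified outside the ranges of the marginals \cite{GN}. Kojadinovic \cite{Koj} adapts several copula procedures to ties, and Idowu \cite{Ido} discusses tail dependence parameters for non-continuous marginals. We know of no rates of convergence for $\eta$ in this literature.

\subsection{Our contribution}

We work in the Hall--Welsh-type class of Section~\ref{SSec:Ass}, whose constants are taken as known. The function $c$ is unknown and no smoothness is imposed on it.

\medskip\noindent\textbf{(i)} We construct a rank-based estimator and bound its error for \emph{every} pair of marginals by the value of a one-dimensional interpolation problem. For integer-valued marginals under a mild condition on the hazard rates, the same problem with modified parameters bounds from below the error of all estimators, including those that know the marginals (Theorem~\ref{Thm:General}).

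\medskip\noindent\textbf{(ii)} We determine the minimax rate in three settings, and the same estimator attains it in each.
\begin{itemize}
\item Over all marginals of a given bounded resolution $h$, ties cost nothing in rate if and only if $h=O(e_n^{1/2})$ (Theorem~\ref{Thm:Resolution}).
\item For geometric marginals the rate is governed by a continued fraction. It is $e_n$ for a rational ratio of decay rates and $(\log n)^{-3+o(1)}$ for almost every ratio (Theorem~\ref{Thm:Geometric} and Corollary~\ref{Cor:Geometric}).
\item For Weibull variables on randomly graduated scales, the rate is the number of cells within reach of the sample, raised to the power $-2+o(1)$ (Theorem~\ref{Thm:Generic}).
\end{itemize}
Theorem~\ref{Thm:Generic} also shows that the rate is logarithmic for almost all Poisson, negative binomial and rounded gamma marginals. For these families we do not determine the exponent.

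The logarithmic lower bounds for fixed marginals use copulas that are exactly homogeneous near the origin. No bias correction can therefore improve on them. The upper bounds rest on the fact that homogeneity alone gives $c$ two derivatives in the sense of measures. This is a differential form of the spectral representation of Ramos and Ledford \cite{RL}.

We borrow minimum distance estimation from Wolfowitz \cite{Wol} and the use of a modulus of continuity from Donoho and Liu \cite{DL}. Diophantine approximation has entered minimax theory before, in the deconvolution problem of Johnstone and Raimondo \cite{JR}. The moment arguments for Theorem~\ref{Thm:Generic} are standard in the study of small gaps; see \cite{BBRR}.

\subsection{Organisation of the paper}

Section~\ref{Sec:Est} defines the estimator and states the general bounds. Section~\ref{Sec:Rates} gives the explicit rates. Section~\ref{Sec:Basic} contains the basic results behind both, and all proofs are in Section~\ref{Sec:Proofs}.

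\section{Estimation of the residual dependence index: the copula on a grid}\label{Sec:Est}

The data involve $Q$ only through its values at the marginal tail probabilities. On the logarithmic scale these form the sets
\[
\mc X:=\{-\log P(X>s):\ s\in[-\infty,\infty),\ P(X>s)>0\}
\]
and $\mc Y$, defined likewise from $Y$. Both contain $0$, and they equal $[0,\infty)$ in the continuous case. We call $\mc G:=\mc X\times\mc Y$ the \emph{grid}. For a point $z=(x,y)$ we always write
\[
u=e^{-x},\qquad v=e^{-y},\qquad w=x-y,\qquad \zu=x\vee y,\qquad \zl=x\wedge y,
\]
and we call $w$ the \emph{angle} of $z$. A positive function that is homogeneous of degree $\kappa$ has the form
\begin{equation}\label{polar}
c(u,v)=\exp\{-\kappa x+g(w)\}.
\end{equation}

\begin{example}
Exponential variables rounded down to integers have $\mc G=\alpha\mathbb N_0\times\beta\mathbb N_0$ for some $\alpha,\beta>0$. If $\alpha/\beta$ is rational, distinct grid points share an angle, and comparing two of them eliminates $g$ from \eqref{polar}. If $\alpha/\beta$ is irrational, no two grid points share an angle. On any finite part of the grid, a change of $\kappa$ by $\delta$ is then cancelled by adding to $g$ a function $\varphi$ with $\varphi(x-y)=\delta x$. The only obstacle is that $\varphi$ may be too rough for the result to be a distribution function.
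\end{example}

\subsection{Assumptions}\label{SSec:Ass}

Fix $\mc K=[\kappa_-,\kappa_+]$ with $1\le\kappa_-<\kappa_+<\infty$, fix $\tau>0$, and fix
\[
M\ge\max\{1+3^{\kappa_+(1+\tau)},\ 50\kappa_+2^{\kappa_+}\}.
\]
This restriction on $M$ is used only for the lower bounds. Let $\mc H_\kappa$ be the set of distribution functions $c$ of measures on $(0,\infty)^2$ that are homogeneous of degree $\kappa$ and satisfy $1/M\le c(1,1)\le M$. The class $\mc C$ consists of the copulas $Q$ for which there are $\kappa\in\mc K$ and $c\in\mc H_\kappa$ with
\begin{equation}\label{HW}
|Q(u,v)-c(u,v)|\le M(u\vee v)^{\kappa(1+\tau)},\qquad (u,v)\in[0,1]^2.
\end{equation}
The target is $\eta=1/\kappa$. Condition \eqref{HW} is the Hall--Welsh form of the uniform second order condition in \cite{DDFH,IBNW}. The Frank copula satisfies it with $\eta=\tau=1/2$. The Gaussian copula with nonzero correlation has $\tau=0$ and is not covered.

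Fix $\vartheta\in(0,1/4]$. For given marginals, the \emph{accuracy} of an estimator $\tilde\eta$ is
\[
\inf\Bigl\{r:\ \sup_{Q\in\mc C}P(|\tilde\eta-\eta|>r)\le\vartheta\Bigr\}.
\]
Let $R_n=R_n(F_1,F_2)$ be the infimum of the accuracy over all estimators, which may depend on $F_1$ and $F_2$.

We also fix $H\ge1$, which will bound the gaps in the grid where needed. The letter $K$ denotes positive constants that may change from line to line. Unless stated otherwise, these constants and the meaning of ``large $n$'' depend only on $\mc K,\tau,M,\vartheta$ and $H$.

\subsection{The estimator and its accuracy}

For $s,t\in[-\infty,\infty)$, let $\hat u$, $\hat v$ and $\hat Q$ be the sample frequencies of $\{X>s\}$, $\{Y>t\}$ and their intersection. Put $\pi_n:=n^{-1/(1+2\tau)}$, so that $e_n=\pi_n^\tau=(n\pi_n)^{-1/2}$, and define
\begin{equation}\label{dist}
d_n(\kappa,c):=\max_{s,t}\ \frac{|\hat Q-c(\hat u,\hat v)|}{e_n\pi_n+(\hat u\vee\hat v)^{\kappa(1+\tau)}}.
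\end{equation}
Choose $\hat\kappa\in\mc K$ and $\hat c\in\mc H_{\hat\kappa}$ so that $d_n(\hat\kappa,\hat c)$ is within $1$ of the infimum, and set $\hat\eta:=1/\hat\kappa$. For fixed $\kappa$ the minimisation is convex. The criterion depends only on the ranks, with ties left unbroken. There are finitely many rank patterns, so no question of measurability arises. We write $\hat r_n=\hat r_n(F_1,F_2)\ge R_n$ for the accuracy of $\hat\eta$.

For a Lipschitz function $\varphi$ on $\mathbb R$ whose right derivative is locally of bounded variation, put
\[
\|\varphi\|:=|\varphi(0)|+\sup|\varphi'|+\sup_{t}\mathrm{TV}\bigl(\varphi';[t,t+1]\bigr),
\]
where TV denotes total variation. Define the tolerance
\[
T_{\kappa,\sigma,N}(z):=e^{\kappa\zu}\bigl(e^{-\kappa(1+\sigma)\zl}+1/N\bigr).
\]
The \emph{modulus of the grid}, $\omega_\sigma(N)$, is the supremum of all $\delta\in[0,1]$ for which there are $\kappa\in\mc K$ and $\varphi$ with $\|\varphi\|\le1$ such that
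\begin{equation}\label{modulus}
|\delta x-\varphi(x-y)|\wedge1\le T_{\kappa,\sigma,N}(z)\qquad\text{for all }z\in\mc G.
\end{equation}
This definition involves neither a copula nor a sample.

\begin{theorem}\label{Thm:General}
Let $0<\tau_-<\tau<\tau_+$. Constants may depend on $\tau_\pm$.
\begin{enumerate}
\item[(i)] For large $n$ and all marginals, $\hat r_n\le K\,\omega_{\tau_-}(\sqrt n)$.
\item[(ii)] Suppose that $X$ and $Y$ have support $\mathbb N_0$ and that, for every $s>0$,
\begin{equation}\label{sep}
\inf_j\frac{P(X=j)}{P(X\ge j)^{1+s}}>0,\qquad \inf_j\frac{P(Y=j)}{P(Y\ge j)^{1+s}}>0.
\end{equation}
Then $R_n\ge\omega_{\tau_+}(n^2)/K$ for large $n$, with constants that also depend on the marginals.
\end{enumerate}
\end{theorem}

Condition \eqref{sep} holds for Poisson and negative binomial variables, and for the integer parts of gamma, Weibull and lognormal variables. The two bounds have the same order whenever the order of the modulus is unaffected by the stated changes in its arguments. We do not claim that this is so for every grid.

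\begin{remark}
The proof of Proposition~\ref{Prop:Upper} also gives a confidence set. For a suitable $K$, the set of $1/\kappa$ such that $d_n(\kappa,c)\le K$ for some $c\in\mc H_\kappa$ contains $\eta$ with probability at least $1-\vartheta$, for large $n$ and all marginals. On the same event, all its points satisfy the error bounds proved for $\hat\eta$.
\end{remark}

\section{Optimal rates under ties}\label{Sec:Rates}

We say that $X$ has \emph{resolution} $h$ if $\mc X$ meets every closed interval of length $h$ in $[0,\infty)$. Essentially, this means that $P(X=s\mid X\ge s)\le1-e^{-h}$ at every atom $s$. Continuous variables have resolution $0$. Let $\mc M(h)$ be the set of pairs of marginals for which $X$ has resolution $h$ and $Y$ has resolution $H$.

\begin{theorem}\label{Thm:Resolution}
For large $n$ and all $h\in[0,H]$,
\[
\frac1K\,\frac{e_n+h^2}{\log(2+h^2/e_n)}\le\sup_{\mc M(h)}R_n\le\sup_{\mc M(h)}\hat r_n\le K\,\frac{e_n+h^2}{\log(2+h^2/e_n)}.
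\]
The lower bound remains true if both variables are required to have resolution $h$. Moreover, $R_n\ge e_n/K$ for every pair of marginals.
\end{theorem}

In terms of the effective number $m=n\pi_n$ of joint exceedances, the continuous rate survives over $\mc M(h)$ exactly when $h=O(m^{-1/4})$. Only one of the two variables needs this resolution.

\begin{remark}
The upper bound uses the grid only beyond $\kappa_+^{-1}\log(1/\pi_n)$. If $X$ is the integer part of a Pareto variable with extreme value index $\gamma$, the gaps of $\mc X$ near $x$ are $O(e^{-\gamma x})$. Hence $\hat r_n=O(e_n)$ if $\gamma\ge\kappa_+\tau/2$ and $Y$ has resolution $H$.
\end{remark}

For particular marginals the estimator can do much better than in the worst case. Consider geometric marginals,
\begin{equation}\label{geom}
P(X\ge j)=e^{-\alpha j},\qquad P(Y\ge j)=e^{-\beta j},\qquad j\in\mathbb N_0.
\end{equation}
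Let $p_k/q_k$ be the convergents of the continued fraction of $\theta:=\alpha/\beta$. If the expansion ends at index $k$, put $q_{k+1}=\infty$. For $\ell\ge\alpha$ define
\[
D(\ell):=\frac{\beta^2}{\alpha\,q_k^2\,q_{k+1}},\qquad\text{where } q_k\le\ell/\alpha<q_{k+1}.
\]

\begin{theorem}\label{Thm:Geometric}
Under \eqref{geom}, for large $n$ and all $\alpha,\beta\in(0,H]$,
\[
\frac{e_n+D(4\log n)}{K}\le R_n\le\hat r_n\le K\inf_{\ell\ge H}\bigl\{D(\ell)+e_ne^{3\kappa_+\ell}\bigr\}.
\]
\end{theorem}

An irrational number is badly approximable if $q_{k+1}/q_k$ is bounded. All quadratic irrationals are of this kind.

\begin{corollary}\label{Cor:Geometric}
Fix $\alpha,\beta>0$ in \eqref{geom}. Then both $R_n$ and $\hat r_n$ are
\begin{enumerate}
\item[(a)] of exact order $e_n$ if $\theta$ is rational;
\item[(b)] of exact order $(\log n)^{-3}$ if $\theta$ is badly approximable;
\item[(c)] equal to $(\log n)^{-3+o(1)}$ for almost every $\theta$, and for every algebraic irrational $\theta$.
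\end{enumerate}
For every irrational $\theta$, $\limsup_n(\log n)^3R_n>0$.

If instead $\theta$ is a fixed badly approximable number and $\beta=h_n$ is a bounded sequence, the exact order is $e_n$ when $h_n^4=O(e_n)$. It is $h_n^4/(\log n)^3$ when $h_n^4\ge e_nn^\varepsilon$ for some $\varepsilon>0$.
\end{corollary}

Geometric marginals are special because the differences between grid points repeat. Without this structure there are more near coincidences of angles, and the exponent changes. In the next theorem, constants may depend on the marginals.

\begin{theorem}\label{Thm:Generic}
\begin{enumerate}
\item[(i)] Let $s_1,s_2>0$, and let $\xi_j,\xi_j'$, $j\ge1$, be independent and uniform on $[0,1)$. Given these variables, let $X$ and $Y$ have support $\mathbb N_0$ and
\[
P(X\ge j)=\exp\{-(j+\xi_j)^{s_1}\},\qquad P(Y\ge j)=\exp\{-(j+\xi'_j)^{s_2}\},\qquad j\ge1.
\]
For almost every such pair of marginals, $R_n$ and $\hat r_n$ both equal $(\log n)^{-2/s_1-2/s_2+o(1)}$.
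\item[(ii)] Let each of $X$ and $Y$ be Poisson, negative binomial, or the integer part of a gamma variable. Fix the law of $X$ and the shape parameter of $Y$, if it has one. For almost every value of the mean of $Y$, every $\varepsilon>0$ and all sufficiently large $n$,
\[
(\log n)^{-4-\varepsilon}\le R_n\le\hat r_n\le K\,\frac{\log\log n}{\log n}.
\]
\end{enumerate}
\end{theorem}

In part (i), the number of cells whose marginal tail probabilities exceed $1/n$ is of order $(\log n)^{1/s_1+1/s_2}$. The rate is thus, up to the $o(1)$ in the exponent, the inverse square of the size of the contingency table.

\section{Basic results}\label{Sec:Basic}

The first lemma explains the choice of the norm $\|\cdot\|$. The second shows how it limits oscillation.

\begin{lemma}\label{Lem:Reg}
If $\kappa\in\mc K$ and $c\in\mc H_\kappa$, then the function $g$ in \eqref{polar} satisfies $0\le g'\le\kappa$ and $g''\le\kappa^2/4$ in the sense of distributions. In particular $\|g\|\le K$.
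\end{lemma}

\begin{lemma}\label{Lem:Alt}
Let $w_0<\dots<w_N$. Suppose that the increments $\varphi(w_i)-\varphi(w_{i-1})$ alternate in sign and have modulus at least $A>0$. Then
\[
A\sum_{i=1}^N\frac1{w_i-w_{i-1}}\le(w_N-w_0+2)\,\|\varphi\|.
\]
\end{lemma}

The next two propositions reduce estimation to interpolation, in both directions.

\begin{proposition}\label{Prop:Upper}
Let $\delta:=|1/\hat\eta-1/\eta|$ and $N_n:=1/(e_n\pi_n)$. For large $n$, all marginals and all $Q\in\mc C$, the following holds with probability at least $1-\vartheta$. There are $\kappa_*\in\mc K$ and $\varphi$ with $\|\varphi\|\le K$ such that
\begin{equation}\label{red}
|\delta x-\varphi(x-y)|\wedge1\le K\,T_{\kappa_*,\tau,N_n}(z),\qquad z\in\mc G.
\end{equation}
In particular, with $x_*:=\kappa_*^{-1}\log(1/\pi_n)$ and any $l\ge0$,
\begin{equation}\label{window}
|\delta x-\varphi(x-y)|\wedge1\le Ke_ne^{\kappa_*l},\qquad z\in\mc G\cap[x_*,x_*+l]^2.
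\end{equation}
\end{proposition}

\begin{proposition}\label{Prop:Lower}
Let $X$ and $Y$ have support $\mathbb N_0$, and suppose that $\mc X$ and $\mc Y$ both meet $[\log(10n),\Lambda]$. If $\delta\in[0,1]$, $\|\varphi\|\le1$ and
\[
\varphi(x-y)=\delta x\qquad\text{on }\mc G\cap[0,\Lambda]^2,
\]
then $R_n\ge\delta/K$. This remains true when $\mc C$ is restricted to copulas that are homogeneous on $[0,1/3]^2$.
\end{proposition}

\section{Proofs}\label{Sec:Proofs}

We begin with the results of Section~\ref{Sec:Basic}. Differences in $\eta$ and in $\kappa$ are comparable, and we pass between them without comment.

\begin{proof}[Proof of Lemma~\ref{Lem:Reg}]
Put $f(w):=c(1,e^w)=e^{g(w)}$. Monotonicity and homogeneity give $f(w)\le f(w+t)\le e^{\kappa t}f(w)$ for $t\ge0$. Hence $0\le g'\le\kappa$, and also $|g(0)|\le\log M$. Since $c$ is a distribution function,
\[
\partial_x\partial_y\{e^{-\kappa x}f(x-y)\}=e^{-\kappa x}(\kappa f'-f'')(x-y)
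\]
is a nonnegative distribution. So $f''$ is a measure with $f''\le\kappa f'$, and
\[
g''=f''/f-(g')^2\le\kappa g'-(g')^2\le\kappa^2/4.
\]
Thus $g'(w)-\kappa^2w/4$ is nonincreasing, and the variation of $g'$ on a unit interval is at most $\kappa+\kappa^2/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:Alt}]
On $(w_{i-1},w_i)$ the function $\varphi'$ takes a value with the sign of the increment and with modulus at least $A/(w_i-w_{i-1})$. These values alternate in sign. The sum of their moduli is therefore at most $\sup|\varphi'|+\mathrm{TV}(\varphi';[w_0,w_N])$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Upper}]
\emph{Step 1: the empirical processes.} Let $u=P(X>s)$ and $v=P(Y>t)$. By \eqref{model}, $\hat u,\hat v,\hat Q$ are the sample frequencies of $\{U<u\}$, $\{V<v\}$ and their intersection. We bound these for all $u,v\in[0,1]$, so the marginals play no part.

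Let $(\kappa,c)$ be the true pair. The rectangles $[0,u)\times[0,v)$ with $(u\vee v)^\kappa\le2^j\pi_n$ form a VC class, and their union has probability at most $2M2^j\pi_n$. For a VC class, the expected supremum of the empirical process is at most a constant times the $L^2$ norm of the envelope \cite[Theorem 2.14.1]{vdVW}. So the expected supremum of $|\hat Q-Q|$ over these rectangles is at most $K2^{j/2}e_n\pi_n$. Divide by $2^je_n\pi_n$, sum over $j\ge0$, and treat the two coordinates in the same way. By Markov's inequality, with probability at least $1-\vartheta$ we have, for all $u,v$,
\begin{equation}\label{emp}
\begin{gathered}
|\hat Q-Q(u,v)|\le Ke_n\{\pi_n+(u\vee v)^\kappa\},\\
|\hat u-u|\le Ke_n(\pi_n+u),\qquad|\hat v-v|\le Ke_n(\pi_n+v).
\end{gathered}
\end{equation}
We work on this event.

\emph{Step 2: the true pair fits.} For $k\in\mc K$ put $B_k(u,v):=e_n\pi_n+(u\vee v)^{k(1+\tau)}$. Comparing $(u\vee v)^k$ with $\pi_n$ gives
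\begin{equation}\label{amgm}
e_n(u\vee v)^k\le B_k(u,v).
\end{equation}
By \eqref{emp} and $k(1+\tau)\ge1$, replacing $u$ by $\hat u$ or $v$ by $\hat v$ changes $B_k$ by a bounded factor when $n$ is large.

Let $u_1=u\vee\hat u>0$ and $v_1\in\{v,\hat v\}$. Since $c(\lambda u_1,v_1)\ge\lambda^\kappa c(u_1,v_1)$ for $\lambda\in[0,1]$,
\[
|c(u,v_1)-c(\hat u,v_1)|\le\kappa\,c(u_1,v_1)\frac{|\hat u-u|}{u_1}\le Kc(u_1,v_1)\Bigl\{e_n+\Bigl(1\wedge\frac{e_n\pi_n}{u_1}\Bigr)\Bigr\}.
\]
For the first term use $c(u_1,v_1)\le M(u_1\vee v_1)^\kappa$ and \eqref{amgm}. For the second use $c(u_1,v_1)\le u_1+M(u_1\vee v_1)^{\kappa(1+\tau)}$, which follows from \eqref{HW}. Both terms are at most $KB_\kappa(u,v)$. The other coordinate is handled alike. With \eqref{emp} and \eqref{HW} we obtain $d_n(\kappa,c)\le K$, and hence $d_n(\hat\kappa,\hat c)\le K$.

\emph{Step 3: comparison of the two fits.} Put $\kappa_*=\kappa\wedge\hat\kappa$. By Step 2,
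\[
|\hat c(\hat u,\hat v)-c(\hat u,\hat v)|\le KB_{\kappa_*}(u,v).
\]
Let $z\in\mc G$ and $T:=T_{\kappa_*,\tau,N_n}(z)=B_{\kappa_*}(u,v)/(u\wedge v)^{\kappa_*}$. We may assume that $T$ is below a small constant, as \eqref{red} is otherwise trivial. We have $T\ge e_n$ and $T\ge e_n\pi_n/(u\wedge v)$. So \eqref{emp} gives $|\log(\hat u/u)|+|\log(\hat v/v)|\le KT$.

One of $c$ and $\hat c$ has degree $\kappa_*$, and its value at $(\hat u,\hat v)$ is at least $(\hat u\wedge\hat v)^{\kappa_*}/M$. Therefore $|\log(\hat c/c)|\le KT$ at $(\hat u,\hat v)$. By Lemma~\ref{Lem:Reg}, $\log c$ and $\log\hat c$ are Lipschitz in $(x,y)$, so the same bound holds at $(u,v)$. By \eqref{polar} this is \eqref{red}, with $\varphi=\pm(\hat g-g)$. Finally, $T\le2e_ne^{\kappa_*l}$ on $[x_*,x_*+l]^2$, which gives \eqref{window}.
\end{proof}

All lower bounds come from the two-point method. If two copulas in $\mc C$ with indices $\eta_0,\eta_1$ give samples at total variation distance less than $1/2$, then $R_n\ge|\eta_0-\eta_1|/2$.

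To construct such copulas, take $b\in(0,1]$ and $\kappa_0\in\mc K$ with $\kappa_0\ge1+3b$, and set
\begin{equation}\label{base}
c_0(u,v):=\frac{(uv)^{\kappa_0-b}(u+v)^{2b-\kappa_0}}{18\kappa_+}\le u^{\kappa_0-b}v^b\wedge u^bv^{\kappa_0-b}.
\end{equation}
We use the same letter for a measure and its distribution function.

\begin{lemma}\label{Lem:Build}
\begin{enumerate}
\item[(a)] Let $\Psi$ be Lipschitz on $[0,\infty)^2$, with $|\Psi(0,0)|\le1$, $|\Psi_x|\vee|\Psi_y|\le b^2/4$, and $\Psi_{xy}\le b^2/4$ as a distribution. Then $c_0e^{-\Psi}$ is the distribution function of a measure on $(0,1]^2$ with marginal densities at most $1/6$. If it is homogeneous of degree $\kappa\in\mc K$, it extends to a member of $\mc H_\kappa$.
\item[(b)] Let $m$ be a measure on $(0,1]^2$ with marginal densities at most $1/3$. Then
\[
Q_m(u,v):=m(u,v)+\bigl(u-m(u,1)+v-m(1,v)-1+m(1,1)\bigr)_+
\]
is a copula that equals $m$ on $[0,1/3]^2$. If $|m-c|\le(u\vee v)^{\kappa(1+\tau)}$ for some $\kappa\in\mc K$ and $c\in\mc H_\kappa$, then $Q_m\in\mc C$, with index $1/\kappa$.
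\end{enumerate}
\end{lemma}

\begin{proof}
(a) In the variables $(x,y)$, the first derivatives of $-\log c_0$ lie in $[b,\kappa_0-b]$. Its mixed derivative is $-(\kappa_0-2b)uv/(u+v)^2\le0$. Write $c_0e^{-\Psi}=e^{-E}$. For smooth $\Psi$,
\begin{equation}\label{density}
\partial_x\partial_ye^{-E}=e^{-E}(E_xE_y-E_{xy})\ge e^{-E}(9b^2/16-b^2/4)>0.
\end{equation}
Nonnegativity of the rectangle increments extends to general $\Psi$ by mollification. Also $e^{-E}\to0$ as $x\to\infty$ or $y\to\infty$. The first marginal density is $E_xe^{-E}/u$ at $y=0$, which is at most $(e/18)u^{\kappa_0-b-b^2/4-1}<1/6$. The second is bounded in the same way. The value at $(u,v)=(1,1)$ lies in $[1/M,M]$ by the choice of $M$.

(b) The second term of $Q_m$ is the countermonotone coupling of the two remaining marginal measures. It is at most $1$, and it vanishes on $[0,1/3]^2$ because $m(1,1)\le1/3$. It is therefore at most $\{3(u\vee v)\}^{\kappa(1+\tau)}$.
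\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Lower}]
Define $G$ by $G(0)=G'(0)=0$ and
\[
G''=-|\varphi''|+\sum_{i\in\mathbb Z}|\varphi''|\bigl((i,i+1]\bigr)\,\mathbf 1_{(i,i+1]}.
\]
Then $G'$ vanishes at the integers, $|G'|\le1$, $G''\le1$ and $G''+\varphi''\le1$. Take $\kappa_0$ to be the midpoint of $\mc K$, and take $b$ and then $\varepsilon$ to be small constants. By Lemma~\ref{Lem:Build}(a),
\begin{equation}\label{pair}
c^{(0)}:=c_0e^{\varepsilon G(w)},\qquad c^{(1)}:=c^{(0)}e^{-\varepsilon\{\delta x-\varphi(w)\}}
\end{equation}
belong to $\mc H_{\kappa_0}$ and $\mc H_{\kappa_0+\varepsilon\delta}$ respectively. Complete them to copulas by Lemma~\ref{Lem:Build}(b).

The two functions agree on $\mc G\cap[0,\Lambda]^2$. So do the two copulas, because $0\in\mc X\cap\mc Y$. The two laws of $(X,Y)$ therefore agree on every cell whose corners lie in this set. The other cells have total probability at most $1/(5n)$ under either law. Hence the samples are at total variation distance at most $1/5$.
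\end{proof}

\subsection{Proofs for Section~\ref{Sec:Est}}

\begin{proof}[Proof of Theorem~\ref{Thm:General}(i)]
Work on the event of Proposition~\ref{Prop:Upper}. Put $\psi=\delta x-\varphi(w)$, $T=T_{\kappa_*,\tau,N_n}$ and $T_-=T_{\kappa_*,\tau_-,\sqrt n}$. Then
\[
T\le T_-\max\bigl\{e^{-(\tau-\tau_-)\zl},\ \sqrt n/N_n\bigr\},\qquad\text{and}\qquad\sqrt n/N_n\to0.
\]
Consider a grid point with $T_-<1$. If the right side of \eqref{red} is less than $1$, then $|\psi|\le KT_-$. Otherwise $T\ge1/K$, and the last display gives $\zl\le K$ for large $n$. Since $T_-<1$ implies $\zu\le(1+\tau)\zl$, the value $|\psi|$ is then bounded, and again $|\psi|\le KT_-$. Thus $(\delta/K,\varphi/K)$ satisfies \eqref{modulus} for a large enough $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:General}(ii)]
Put $u_j=P(X\ge j)=e^{-x_j}$ and $v_k=P(Y\ge k)=e^{-y_k}$. By \eqref{sep}, for every $s>0$ the gap $x_{j+1}-x_j$ is at least a constant times $e^{-sx_j}$. Hence $\mc X\cap[0,\Lambda]$ has $e^{o(\Lambda)}$ points, and $\sum_je^{-sx_j}<\infty$ for every $s>0$. The same holds for $\mc Y$.

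Choose $s\in(0,1/4]$ and then $b>0$ so small that
\[
6b\le s\wedge(\kappa_+-\kappa_-),\qquad(1-s)(1+\tau_+)\ge(1+4b)(1+\tau).
\]
Let $(\delta,\kappa,\varphi)$ be admissible in the definition of $\omega_{\tau_+}(n^2)$. Take $\kappa_0\in[\kappa_-+3b,\kappa_+-3b]$ within $3b$ of $\kappa$. Form the pair \eqref{pair}, and put $\kappa_1=\kappa_0+\varepsilon\delta\le\kappa+4b$. The constants $K$ below do not depend on $\varepsilon$.

With $\psi=\delta x-\varphi(w)$ we have $|\psi|\le(1+2\zu)(|\psi|\wedge1)$. So \eqref{base} gives, for small $\varepsilon$,
\begin{equation}\label{diff1}
|c^{(1)}-c^{(0)}|\le K\varepsilon e^{-(\kappa_0-2b)\zu}(|\psi|\wedge1)\le K\varepsilon e^{-(1+b)\zu}.
\end{equation}
On the grid, $|\psi|\wedge1\le T_{\kappa,\tau_+,n^2}^{1-s}$. By the choice of $s$ and $b$ it follows that
\begin{equation}\label{diff2}
|c^{(1)}-c^{(0)}|\le K\varepsilon e^{-b\zu}\bigl(e^{-\kappa_1(1+\tau)\zl}+n^{-3/2}\bigr)\qquad\text{on }\mc G.
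\end{equation}
Let $\Delta$ equal $c^{(1)}-c^{(0)}$ at the grid points where $e^{-\kappa_1(1+\tau)\zl}\ge n^{-3/2}$, and $0$ at the others. Let $\Delta_{jk}$ be its increment over the cell $(u_{j+1},u_j]\times(v_{k+1},v_k]$. Add mass $(\Delta_{jk})_+$ to $c^{(0)}$ and mass $(\Delta_{jk})_-$ to $c^{(1)}$, spread uniformly over the part of the cell where $u>u_j/2$ and $v>v_k/2$. Call the resulting measures $m_0$ and $m_1$.

By \eqref{diff1}, $\sum_k|\Delta_{jk}|\le K\varepsilon u_j^{1+b/2}$. This mass is spread over a width of at least $P(X=j)/2$. By \eqref{sep} the added marginal density is at most $K\varepsilon$, and likewise in the other coordinate. A cell adds mass to $[0,t]^2$ only if $u_j\vee v_k\le2t$. By \eqref{diff2} and $\sum_{\mc G}e^{-b\zu}<\infty$, the total added to $[0,t]^2$ is at most $K\varepsilon t^{\kappa_1(1+\tau)}$. For small $\varepsilon$, Lemma~\ref{Lem:Build}(b) shows that $Q_{m_i}\in\mc C$, with index $1/\kappa_i$, for $i=0,1$.

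The increments $\Delta_{jk}$ telescope, so on the grid
\[
|m_1-m_0|=|c^{(1)}-c^{(0)}-\Delta|\le Kn^{-3/2}.
\]
The same bound holds for $|Q_{m_1}-Q_{m_0}|$ on the grid. There are $n^{o(1)}$ cells with $u_j\wedge v_k\ge n^{-2}$, and the rest have total probability at most $2n^{-2}$. The two laws of $(X,Y)$ are thus at total variation distance $o(1/n)$, and $R_n\ge\varepsilon\delta/K$.
\end{proof}

\subsection{Proofs for Section~\ref{Sec:Rates}}

All upper bounds below are deterministic consequences of \eqref{window}.

\begin{proof}[Proof of Theorem~\ref{Thm:Resolution}]
\emph{Upper bound.} As $\mc M(h)$ increases with $h$, we may assume $h^2\ge e_n$. Put $\ell=\log(2+h^2/e_n)/(2\kappa_+)$. Choose $y'\in\mc Y\cap[x_*,x_*+H]$ and $y''\in\mc Y\cap[y'+\ell,y'+\ell+H]$. For $0\le i\le\lceil1/h\rceil$, choose a grid point with angle $w_i\in[2ih,(2i+1)h]$ whose second coordinate is $y'$ for even $i$ and $y''$ for odd $i$.

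At these points the right side of \eqref{window} is at most $Kh\sqrt{e_n}$. This tends to zero and is at most $Kh^2$. So $\varphi(w_i)-\delta w_i$ is alternately within $Kh^2$ of $\delta y'$ and of $\delta y''$. If $A:=\delta\ell-2Kh^2$ is positive, apply Lemma~\ref{Lem:Alt} to $\varphi(w)-\delta w$. There are at least $1/h$ gaps, each of length at most $3h$, so $A\le Kh^2$. In either case $\delta\le Kh^2/\ell$.

\emph{Lower bounds: construction.} We treat two cases together. In Case 1 the marginals are arbitrary and $\rho:=e_n$. In Case 2, $\rho:=(h/H)^2\ge3e_n$ and we choose the marginals below. Take $\kappa_0$ and $b$ as in the proof of Proposition~\ref{Prop:Lower}, and set
\[
x_-:=\frac{\log(1/\rho)}{\kappa_0\tau},\qquad\ell:=\Bigl(2+\frac1\tau\Bigr)\log\frac\rho{e_n},\qquad x_+:=x_-+\ell,\qquad\delta:=\frac{\varepsilon\rho}{1+\ell}.
\]
It suffices to prove $R_n\ge\delta/K$ in both cases, for a small constant $\varepsilon$. Again $K$ will not depend on $\varepsilon$. Considering $\rho\ge\sqrt{e_n}$ and $\rho<\sqrt{e_n}$ separately shows that $\delta\log n\le K\varepsilon$.

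Let $\chi(y):=(y-x_-)_+\wedge\ell$. In Case 1 we have $\chi=0$, and we put $\varphi=0$. In Case 2 take marginals on $\mathbb N_0$ with
\[
\mc X=h\mathbb N_0,\qquad\mc Y=\{y\ge0:\ y+h\chi(y)/(2\ell)\in h\mathbb N_0\}.
\]
Both have resolution $h$. Put $\varphi(w)=2\ell\delta\,P(w/h)$, where $P$ is a fixed smooth function of period one with $P(t)=t$ on $[0,1/2]$. Then $|\varphi|\le K\varepsilon\rho$ and $|\varphi'|+|\varphi''|\le K\varepsilon$. The identity
\begin{equation}\label{cancel}
\varphi(x-y)=\delta\chi(y)
\end{equation}
holds on the grid in Case 2 and everywhere in Case 1.

With $\zeta(t):=t_+\wedge1$, define
\[
\psi:=\varphi(w)-\delta\bigl\{\bigl(y\wedge(x+2\log n)\bigr)-x_-\bigr\},\qquad Z:=\zeta(x-x_-)\,\zeta(y-x_-).
\]
We have $|\psi_x|+|\psi_y|\le K\varepsilon$. Also $\psi_{xy}\le K\varepsilon$, since the minimum has a nonnegative mixed derivative. On $\{\zl\le x_-+1\}$ we have $|\psi|\le K\varepsilon$, and elsewhere $Z=1$. So Lemma~\ref{Lem:Build}(a) applies to both $\psi$ and $Z\psi$. Put
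\[
m_0:=c_0,\qquad m_1:=c_0e^{-Z\psi},\qquad c_1:=c_0e^{-\psi}\in\mc H_{\kappa_0-\delta}.
\]
The functions $m_1$ and $c_1$ differ only where $\zl\le x_-+1$. There $|\psi|\le K\varepsilon\rho(1+|x_--\zl|+|w|)$ and $c_0\le e^{-\kappa_0\zl-|w|}$, so
\[
|m_1-c_1|\le K\varepsilon\rho\,(1+|x_--\zl|)\,e^{-\kappa_0\zl}\le K\varepsilon e^{-\kappa_0(1+\tau)\zl}.
\]
Hence $Q_{m_0}$ and $Q_{m_1}$ lie in $\mc C$, with indices $1/\kappa_0$ and $1/(\kappa_0-\delta)$. Since $Z=0$ when $\zl=0$, the measures $m_0$ and $m_1$ have the same marginals. Lemma~\ref{Lem:Build}(b) therefore adds the same measure to both.

\emph{Lower bounds: distance.} At points with $y\le2\log n$ where \eqref{cancel} holds, $Z\psi$ equals
\[
\tilde\Psi:=-\delta Z\,(y-x_+)_+.
\]
So, outside an event of probability at most $Kn^{-2}$, the law of $(X,Y)$ is unchanged if $m_1$ is replaced by $\tilde m:=c_0e^{-\tilde\Psi}$ on $\{y\le2\log n\}$. On this set $\tilde\Psi$, its first derivatives and its mixed derivative are bounded by
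\[
K\delta(1+y-x_+)\,\mathbf 1\{x>x_-,\ y>x_+\}\le K\varepsilon.
\]
By \eqref{density}, the density of $m_0$ in $(x,y)$ is comparable to $c_0$, and $|d\tilde m/dm_0-1|$ satisfies the same bound. Using \eqref{base},
\begin{align*}
\int_{y\le2\log n}\Bigl(\frac{d\tilde m}{dm_0}-1\Bigr)^2dm_0
&\le K\delta^2\int_{x_-}^\infty\!\int_{x_+}^\infty(1+y-x_+)^2e^{-bx-(\kappa_0-b)y}\,dy\,dx\\
&\le K\varepsilon^2\rho^{2+1/\tau}e^{-\ell}=K\varepsilon^2/n.
\end{align*}
Neither adding a common measure nor applying \eqref{model} increases the Hellinger distance. The squared Hellinger distance between the two samples is thus at most $K\varepsilon^2+K/n$. For small $\varepsilon$ and large $n$, their total variation distance is less than $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Geometric}]
Write $p/q=p_k/q_k$ for the convergent in the definition of $D$, and put $d=|q\theta-p|$. The integers $p,q$ are coprime, and $1/(2q_{k+1})\le d\le1/q_{k+1}$; see \cite{Khi}.

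\emph{Upper bound.} Fix $\ell\ge H$ and put $N=\lfloor\ell/(\alpha q)\rfloor\ge1$. Then $\ell/2\le Nq\alpha\le\ell$ and $Nd\le1/q$. Let $j_0=\lceil x_*/\alpha\rceil$. Call a grid point \emph{low} if $x=j\alpha$ with $j_0\le j<j_0+q$, and call its translate by $2N(q\alpha,p\beta)$ \emph{high}. The first coordinate of any high point exceeds that of any low point by at least $\ell/2$. The translation changes every angle by the same amount, whose modulus is $2N\beta d\le2\beta/q$.

Every integer $i$ can be written as $rp-r'q$ with $0\le r<q$, and then $|r\theta-r'-i/q|\le d\le1/q$. So there is a low point with angle within $\beta/q$ of $j_0\alpha+i\beta/q$ whenever this number is negative. Take $\lceil q/\beta\rceil$ values of $i$, spaced by $7$, such that these low points and their translates have angles in $[-K,0]$. The pairs of angles lie in disjoint intervals. If $d>0$, low and high points therefore alternate when ordered by angle.

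All these points lie in $[x_*,x_*+3\ell+K]^2$. There the right side of \eqref{window} is at most $t:=Ke_ne^{3\kappa_+\ell}$. We may assume that $t<1$ and that $A:=\delta\ell/2-2t>0$, since otherwise the claim is immediate. Then $\varphi$ at any high angle exceeds $\varphi$ at any low angle by at least $A$. This forces $d>0$, and Lemma~\ref{Lem:Alt} gives
\[
\frac q\beta\cdot\frac{A}{2N\beta d}\le K.
\]
Hence $A\le K\ell D(\ell)$, and $\delta\le K\{D(\ell)+t\}$.

\emph{Lower bound.} Theorem~\ref{Thm:Resolution} gives $R_n\ge e_n/K$. Now let $\ell=4\log n$ and assume $D(\ell)>0$. Put $J=\lfloor2\log n/\alpha\rfloor$, so that $Jd\le1/2$. Consider the set of numbers $j\alpha-i\beta$ with $0\le j\le J$ and $i\in\mathbb Z$. It has period $\beta$. Two of its points differ by $\beta(q'\theta-p')$ with $|q'|\le J$. Either $(q',p')$ is a multiple of $(q,p)$, or
\[
1\le|qp'-q'p|\le q|q'\theta-p'|+Jd,
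\]
in which case $|q'\theta-p'|\ge1/(2q)$. In particular, different pairs $(j,i)$ give different points.

Let $\varphi_0$ be the polygonal function with $\varphi_0(j\alpha-i\beta)=j\alpha$. On all gaps of the first kind it has one and the same slope, of modulus $S:=\alpha q/(\beta d)$. On gaps of the second kind its slope is at most $2qJ\alpha/\beta\le S$ in modulus, and there are at most $2q$ such gaps per period. As $\varphi_0(0)=0$,
\[
\|\varphi_0\|\le KqS/\beta\le K/D(\ell).
\]
Note that $D(\ell)\le H^2/\ell$. Proposition~\ref{Prop:Lower}, with $\Lambda=2\log n$, $\delta=D(\ell)/K$ and $\varphi=\delta\varphi_0$, completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:Geometric}]
Take $H$ at least as large as $\alpha$ and $\beta$. For rational $\theta$, $D(\ell)=0$ for a fixed large $\ell$, which gives (a). For badly approximable $\theta$, $D(\ell)$ has exact order $\alpha^2\beta^2/\ell^3$. We have $q_{k+1}=q_k^{1+o(1)}$ for almost every $\theta$ \cite{Khi}, and for every algebraic irrational by Roth's theorem \cite{Roth}. In these cases $D(\ell)=\ell^{-3+o(1)}$. Taking $\ell$ to be a small multiple of $\log n$ gives (b), (c) and the case $h_n^4\ge e_nn^\varepsilon$. Taking $\ell=H$ gives the case $h_n^4=O(e_n)$.

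For irrational $\theta$ and large $k$, choose $n$ with $q_{k+1}-1\le4\log n/\alpha<q_{k+1}$. Then $D(4\log n)\ge\beta^2/(\alpha q_{k+1}^3)$, which is of order $(\log n)^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Generic}]
Put $\nu=2/s_1+2/s_2$ in part (i) and $\nu=4$ in part (ii). Write $x_j=-\log P(X\ge j)$ and $y_k=-\log P(Y\ge k)$.

\emph{Lower bounds.} For $\lambda\in(0,1]$ let
\[
S_\lambda(\Lambda):=\sum\Bigl(\frac{|x-x'|}{|w-w'|}\Bigr)^\lambda,
\]
where the sum is over pairs of distinct points of $\mc G\cap[0,\Lambda]^2$. If it is finite, the angles of these points are distinct. Consider the polygon that interpolates $x$ as a function of $w$, extended by constants. It vanishes at $0$ and has norm at most $3S_1(\Lambda)\le3S_\lambda(\Lambda)^{1/\lambda}$. In both parts, $\mc X$ and $\mc Y$ meet $[\log(10n),2\log n]$ for large $n$. So Proposition~\ref{Prop:Lower} gives
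\[
R_n\ge K^{-1}\bigl\{1+S_\lambda(2\log n)^{1/\lambda}\bigr\}^{-1}.
\]
We show below that, for each $\lambda<1$ and $\Lambda\ge1$, the average of $S_\lambda(\Lambda)$ over the marginals is at most $K_\lambda\Lambda^\nu$. Markov's inequality and the Borel--Cantelli lemma along $\Lambda=2^i$, together with monotonicity in $\Lambda$, then give $S_\lambda(\Lambda)\le\Lambda^{\nu+o(1)}$ for almost all marginals. Letting $\lambda\uparrow1$ along a sequence proves both lower bounds.

There are at most $K\Lambda^\nu$ pairs, and a pair with a common coordinate contributes at most $1$. It remains to treat pairs with $x\ne x'$ and $y\ne y'$.

In part (i), bound $|x-x'|$ by the largest of the four coordinates. Suppose this is $x'$; the other cases are the same. Condition on the other three coordinates, whose indices can be chosen in at most $K\Lambda^{\nu-1/s_1}$ ways. The densities of the $x_j$, $j\ge1$, add up to $x^{1/s_1-1}/s_1$ on $[1,\infty)$. The expected sum over the index of $x'$ is therefore at most
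\[
K\sup_{t\in\mathbb R}\int_0^\Lambda\Bigl(\frac{x}{|x-t|}\Bigr)^\lambda x^{1/s_1-1}\,dx\le K_\lambda\Lambda^{1/s_1}.
\]
For the last inequality, split the integral according to whether $|x-t|\ge x/2$.

In part (ii), $Y$ is the integer part of a variable $Y^*\ge0$ from a natural exponential family. Let its natural parameter $t$ range over a compact interval. Then
\[
\frac{dy_k}{dt}=EY^*-\mu_k,\qquad\mu_k:=E(Y^*\mid Y^*\ge k).
\]
The differences $\mu_{k+1}-\mu_k$ are positive and continuous in $t$. They tend to $1$ uniformly, because in each of the three families the mean excess $\mu_k-k$ converges uniformly on the interval. Hence $y_k-y_{k'}$ is monotone in $t$, with derivative at least $|k-k'|/K$ in modulus. It follows that
\[
\int|w-w'|^{-\lambda}\,dt\le K_\lambda|k-k'|^{-\lambda}.
\]
Since $x_j\ge j/K$ and $y_k\ge k/K$, all indices are at most $K\Lambda$. Summation gives
\[
\int S_\lambda(\Lambda)\,dt\le K_\lambda\Lambda^\lambda\cdot\Lambda^2\cdot\Lambda^{2-\lambda}=K_\lambda\Lambda^4.
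\]
The mean of $Y$ is a smooth function of $t$ with positive derivative, so the exceptional means form a null set.

\emph{Upper bound in (i).} Fix $a=(\tau/10)\wedge(1/3)$ and $0<\varepsilon<\nu$. Put $I=[\Lambda,(1+a)\Lambda]$ and $I'=[(1+2a)\Lambda,(1+3a)\Lambda]$. Let $W$ be the number of pairs $z\in\mc G\cap I^2$, $z'\in\mc G\cap(I')^2$ with
\[
|w-w'|\le\Lambda^{1+\varepsilon-\nu}.
\]
For large $\Lambda$, no $x_j$ or $y_k$ has a range that meets both $I$ and $I'$. Integrating the summed densities shows that $EW$ has exact order $\Lambda^\varepsilon$.

The variable $W$ is a sum of indicators over quadruples of indices. Two quadruples with no common index give independent indicators. If they share one, two or three indices, each of the two constraints involves a variable that the other does not. Integrating over these two variables first yields a factor $K\Lambda^{\varepsilon-\nu}$ for each constraint. A shared index reduces the number of such pairs of quadruples to at most $K\Lambda^{2\nu-1/(s_1\vee s_2)}$. Therefore
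\[
\operatorname{Var}W\le EW+K\Lambda^{2\varepsilon-1/(s_1\vee s_2)}.
\]
By Chebyshev's inequality and the Borel--Cantelli lemma, almost surely $W>0$ for all large $\Lambda$ of the form $(1+a)^i$.

Fix marginals with this property, and take such a $\Lambda$ in $[x_*,(1+a)x_*]$. The resulting points $z,z'$ lie in $[x_*,(1+5a)x_*]^2$, where the right side of \eqref{window} is at most $K\pi_n^{\tau/2}$. Subtracting the two relations gives
\[
\delta a\Lambda\le K\Lambda^{1+\varepsilon-\nu}+K\pi_n^{\tau/2}.
\]
As $\Lambda$ is of order $\log n$, we obtain $\delta\le K(\log n)^{\varepsilon-\nu}$. Now let $\varepsilon\downarrow0$ along a sequence.

\emph{Upper bound in (ii).} In these families $x_{j+1}-x_j\le K\log(j+2)$ and $x_j\ge j/K$, and likewise for $y_k$. So there is a grid point in $[x_*,x_*+K\log\log n]^2$. At this point the right side of \eqref{window} tends to zero, and
\[
\delta x_*\le|\varphi(w)|+1\le K\log\log n.\qedhere
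\]
\end{proof}

\end{document}
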